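\documentclass{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\ii{\mathrm{i}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\def\lmax{\lambda_{\max}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cZ{\mathcal{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\para}{par}

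\title{On Eigenvalue Multiplicity at Maximizers\\ and Minimization of the Numerical Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The numerical radius of a matrix is the maximum of the largest eigenvalue of a univariate Hermitian family. This eigenvalue is known to be twice continuously differentiable at its maximizers, whatever its multiplicity. We study how the multiplicity affects the regularity of the maximum value, and how large it becomes when that value is minimized. First, we determine all nonzero complex matrices at which the numerical radius is partly smooth. This settles a conjecture of Han and Lewis, and the characterization extends to rational Hermitian families with a fixed pole structure. Second, we show that there is a constant $c>0$ with the following property. If $n$ is large and the numerical radius of an $n\times n$ matrix is minimized subject to at most $cn^2$ independent Gaussian linear equations with nonzero right-hand side, then with probability at least $1-\e^{-cn^2}$, the field of values of every solution is a disk and the largest eigenvalue has multiplicity greater than $cn$ throughout the family. Disks also arise, with probability tending to one, in Gaussian static feedback problems with at least $0.9n$ inputs and outputs.
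\end{abstract}

\section{Introduction}

For $A\in\C^{n\times n}$, define a Hermitian matrix family and its max function by
\[
 H_A(\theta)=\tfrac12\big(\e^{\ii\theta}A+\e^{-\ii\theta}A^*\big),
 \qquad h_A(\theta)=\lmax(H_A(\theta)),
\]
with angles taken modulo $2\pi$. The numerical radius of $A$ is $r(A)=\max_\theta h_A(\theta)$. It is a norm, and $\tfrac12\|A\|\le r(A)\le\|A\|$ in terms of the spectral norm. For generic $A$, crossing avoidance \cite{vonW29} makes all eigenvalues of $H_A(\theta)$ simple. Mitchell and Overton \cite{MitO22}, extending a theorem of Boyd and Balakrishnan \cite{BoyB90}, showed that the largest eigenvalue of any analytic Hermitian family in one variable has a Lipschitz second derivative near its maximizers, even where it is multiple. This underlies the quadratic convergence of level-set methods for computing $r(A)$, such as that of \cite{MenO05}.

Two further questions arise when $r$ is to be \emph{minimized}. How regular is the maximum value as a function of $A$? And what happens at the maximizers of $h_A$ when $A$ is optimal? Crossing avoidance does not answer the second question, because the solution of a generic problem need not be a generic matrix. Indeed, Lewis and Overton \cite{LewO20} found experimentally that solutions are often \emph{disk matrices}: the field of values is a disk centered at the origin, or equivalently, every angle maximizes $h_A$. They proved that $r$ is partly smooth at the disk matrices that they call strongly certified, for which $\lmax$ is simple at every angle. This explains why disks occur with positive probability. Han and Lewis \cite{HanL20} gave more evidence that disks are common. They conjectured that $r$ is partly smooth relative to a manifold of disk matrices only if these matrices are strongly certified.

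We first characterize partial smoothness at every $A\neq0$ (Theorem~\ref{thm:ps}). It holds in exactly two cases. In one, $h_A$ has finitely many global maximizers, each with $\lmax$ simple and $h_A''<0$. In the other, $h_A$ is constant, $\lmax$ has constant multiplicity $m$, and its eigenspaces together span $\C^n$. Every $m$ from $1$ to $n/2$ occurs. The conjecture is therefore false for $n\ge4$, although we show that it is true if the manifold is required to be the set of all disk matrices. An analogous characterization holds for rational Hermitian families (Theorem~\ref{thm:rational}).

We then show that the new cases are the typical ones for large problems with many free variables (Theorem~\ref{thm:random}). For a small absolute constant $c>0$, minimizing $r$ subject to at most $cn^2$ Gaussian linear equations, with nonzero right-hand side, gives a disk matrix with multiplicity greater than $cn$ at every angle, except with probability at most $\e^{-cn^2}$. Finally, we prove that disks have probability tending to one in the feedback experiment of \cite{LewO20} when there are at least $0.9n$ inputs and outputs (Theorem~\ref{thm:feedback}).

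\section{Properties of eigenspaces at maximizers}
\label{sec:eig}

We use the inner product $\langle X,Y\rangle=\Re\tr(X^*Y)$, with norm $\|\cdot\|_F$. Dimensions of spaces of column vectors are complex, while those of sets of matrices are real. Let $A\ne0$ and
\[
 E(\theta)=\ker\big(r(A)I-H_A(\theta)\big).
\]
This is the eigenspace of $\lmax$ if $\theta$ is a global maximizer of $h_A$, and is $\{0\}$ otherwise. The usual formula for the subdifferential of a max function gives
\begin{equation}\label{eq:subdiff}
 \partial r(A)=\conv\{\e^{-\ii\theta}vv^*:\ \theta\in[0,2\pi),\ v\in E(\theta),\ \|v\|=1\}.
\end{equation}
In particular, $\langle Y,A\rangle=r(A)$ for all $Y\in\partial r(A)$. We also need the following result \cite{And73,Mat93}.

\begin{theorem}[Ando]
We have $r(A)\le1$ if and only if there is a Hermitian $Z$ such that
\[
 M=\begin{bmatrix}I+Z&-A\\-A^*&I-Z\end{bmatrix}\succeq0 .
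\]
\end{theorem}

We call $M$ a \emph{certificate} of $A$, and we call $\xi(\theta,v)=(v,\e^{\ii\theta}v)\in\C^{2n}$ a \emph{lifted vector}. Then
\begin{equation}\label{eq:form}
 \xi(\theta,v)^*M\,\xi(\theta,v)=2v^*(I-H_A(\theta))v .
\end{equation}
For the rest of this section, we scale $A$ so that $r(A)=1$ and fix a certificate $M$. By \eqref{eq:form},
\begin{equation}\label{eq:kernel}
 v\in E(\theta)\iff\xi(\theta,v)\in\ker M .
\end{equation}
Define the subspaces
\[
 \cS=\sum_\theta E(\theta),\qquad \cS_\theta=\sum_{\phi\ne\theta}E(\phi),\qquad
 \cL=\spn\{\xi(\theta,v):\theta\in[0,2\pi),\ v\in E(\theta)\}\subseteq\ker M,
\]
and the integers
\[
 s=\dim\cS,\qquad k=\dim\cL,\qquad m=\min_\theta\dim E(\theta),\qquad g(\theta)=\dim E(\theta)-m .
\]
These do not depend on the scaling, and we write $k(A)$ and $m(A)$ when necessary. Note that $A$ is a disk matrix if and only if $m\ge1$. Also $m\le n/2$, because $H_A(\pi)=-H_A(0)$ makes $E(0)$ and $E(\pi)$ orthogonal.

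\begin{lemma}\label{lem:count}
For every $\theta$, we have $\dim E(\theta)=k-\dim\cS_\theta$. Consequently $k=s+m$, and $g(\theta)=s-\dim\cS_\theta$ vanishes for all but finitely many $\theta$. If $m=0$, then $\cS$ is the direct sum of the spaces $E(\theta)$.
\end{lemma}
\begin{proof}
Consider the map $\Delta_\theta(x,y)=y-\e^{\ii\theta}x$ on $\cL$. By \eqref{eq:kernel}, its kernel is isomorphic to $E(\theta)$. It sends $\xi(\phi,v)$ to $(\e^{\ii\phi}-\e^{\ii\theta})v$, so its range is $\cS_\theta$. This proves the first claim. Finitely many of the $E(\phi)$ span $\cS$, so $\cS_\theta=\cS$ for all but finitely many $\theta$, and hence $m=k-s$. If $m=0$, then $\dim E(\theta)+\dim\cS_\theta=s$, so $E(\theta)\cap\cS_\theta=\{0\}$ for every $\theta$.
\end{proof}

The last statement contains the known fact that $h_A$ has at most $n$ global maximizers unless it is constant; see \cite{TamY99}. Ando's theorem has also been used to study extreme points of the unit ball of $r$ \cite{DriW97}, and a link between disk matrices and ranks in the associated semidefinite program was observed in \cite{HanL20}.

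We next describe the subdifferential. Let $\cT$ be the space of Hermitian $2n\times2n$ matrices $T$ whose range lies in $\cL$ and whose diagonal blocks satisfy $T_{11}=T_{22}$. Let $d(A)$ be the dimension of the real span of $\partial r(A)$. The factorization argument in (i) is borrowed from Rantzer \cite{Ran96}.

\begin{lemma}\label{lem:subdiff}
The following hold.
\begin{enumerate}
\item[\rm(i)] Every $T\succeq0$ in $\cT$ of rank $\ell$ equals $\sum_{i=1}^\ell\xi_i\xi_i^*$, where the $\xi_i=\xi(\theta_i,v_i)$ are linearly independent and $v_i\in E(\theta_i)$.
\item[\rm(ii)] The map $T\mapsto T_{12}$ is injective on $\cT$ and takes $\{T\in\cT:T\succeq0,\ \tr T_{11}=1\}$ onto $\partial r(A)$.
\item[\rm(iii)] We have $d(A)\ge k$, and
\begin{equation}\label{eq:dim}
 d(A)=k^2-s^2+\sum_\theta g(\theta)^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), write $T=\left[\begin{smallmatrix}V\\W\end{smallmatrix}\right]\left[\begin{smallmatrix}V\\W\end{smallmatrix}\right]^*$ with $\ell$ independent columns. Since $VV^*=WW^*$, we have $W=VU$ for a unitary $U$. After multiplying $V$ and $W$ on the right by a unitary matrix, we may assume that $U$ is diagonal. The columns are then lifted vectors in $\cL$, and \eqref{eq:kernel} applies.

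For (ii), if $T_{12}=0$, then $MT=0$ gives $(I\pm Z)T_{11}=0$, so $T=0$. The description of the image follows from (i) and \eqref{eq:subdiff}.

For (iii), summing $\xi\xi^*$ over a basis of $\cL$ made of lifted vectors gives an element of $\cT$ that is positive definite on $\cL$. Thus $\cT$ is spanned by its positive semidefinite elements, and $d(A)=\dim\cT$ by (ii). Now $\cT$ is the kernel of $T\mapsto T_{11}-T_{22}$, which maps Hermitian matrices with range in $\cL$ to those with range in $\cS$. Hence $\dim\cT=k^2-s^2+\dim\cZ$, where $\cZ$ is the orthogonal complement of the image. It consists of the Hermitian $X$ with range in $\cS$ for which the form of $\diag(X,-X)$ vanishes on $\cL$. Evaluating on pairs of lifted vectors, this says that
\begin{equation}\label{eq:orth}
 v^*Xw=0\quad\text{whenever }v\in E(\theta),\ w\in E(\phi),\ \theta\ne\phi .
\end{equation}
Let the $g(\theta)$ columns of $W_\theta$ be an orthonormal basis of $\cS\cap\cS_\theta^\perp$. Then $W_\theta^*$ annihilates $E(\phi)$ for $\phi\neq\theta$ and maps $E(\theta)$ onto $\C^{g(\theta)}$. Any $X\in\cZ$ maps $E(\theta)$ into the range of $W_\theta$, so it has the form $\sum_{\theta,\phi}W_\theta X_{\theta\phi}W_\phi^*$. Testing such a sum against $E(\theta)$ and $E(\phi)$ shows that its blocks are unique, and that \eqref{eq:orth} holds exactly when the off-diagonal blocks vanish. So $\dim\cZ=\sum g(\theta)^2$, proving \eqref{eq:dim}.

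Finally, if $m\ge1$, then $k^2-s^2=m(k+s)>k$. If $m=0$, then $\sum g(\theta)^2\ge\sum g(\theta)=k$.
\end{proof}

The certificate also determines the second derivative at a simple maximizer.

\begin{lemma}\label{lem:second}
Suppose that $m=0$ and $\dim E(\theta_0)=1$. Let $v(\theta)$ be an analytic unit eigenvector for $h_A(\theta)$ near $\theta_0$, and let $\eta$ be the derivative of $\xi(\theta,v(\theta))$ at $\theta_0$. Then $\eta\notin\cL$ and $h_A''(\theta_0)=-\eta^*M\eta$.
\end{lemma}
\begin{proof}
We have $\Delta_{\theta_0}\eta=\ii\e^{\ii\theta_0}v(\theta_0)$, which is not in $\cS_{\theta_0}=\Delta_{\theta_0}\cL$ by Lemma~\ref{lem:count}. For the formula, put $v=v(\theta)$ in \eqref{eq:form}, differentiate twice, and use $M\xi(\theta_0,v(\theta_0))=0$.
\end{proof}

Our last lemma perturbs $A$ by prescribing the kernel of its certificate.

\begin{lemma}\label{lem:perturb}
Let $\cK\subseteq\ker M$ be a subspace, and let $\cK_j\to\cK$ be subspaces of the same dimension. Then there are $A_j\to A$ and $S_j\to I$ such that, for large $j$, the matrix $A_j$ has a certificate with kernel $\diag(S_j,S_j)\cK_j$.
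\end{lemma}
\begin{proof}
Let $\Pi_j$ be the orthogonal projector onto $\cK_j^\perp$. The matrices $N_j=\Pi_j(M+j^{-1}I)\Pi_j\succeq0$ have kernel $\cK_j$ and converge to $M$. Let $S_j$ be the positive square root of the mean of the two diagonal blocks of $N_j$. Then $S_j\to I$, and the diagonal blocks of
\[
 \diag(S_j,S_j)^{-1}N_j\diag(S_j,S_j)^{-1}
\]
sum to $2I$. Take $-A_j$ to be its upper right block.
\end{proof}

Note that $\diag(S_j,S_j)\xi(\theta,v)=\xi(\theta,S_jv)$. So if $\cK_j\neq\{0\}$ is spanned by lifted vectors, then $r(A_j)=1$ and the kernel of the new certificate is exactly the space $\cL$ of $A_j$.

\section{Partial smoothness of the maximum value}
\label{sec:ps}

For a convex set $Q$, let $\ri Q$ be its relative interior and $\para Q$ the span of $Q-Q$. A finite convex function $f$ is \emph{partly smooth} at $A$ relative to a set $\cM\ni A$ \cite{Lew02} if
\begin{itemize}
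\item $\cM$ is a $\mathcal C^2$ manifold near $A$, on which $f$ is $\mathcal C^2$;
\item the normal space of $\cM$ at $A$ is $\para\partial f(A)$; and
\item the restriction of $\partial f$ to $\cM$ is continuous at $A$.
\end{itemize}
The first condition alone implies that $\para\partial f$ is contained in the normal space at each nearby point of $\cM$, since all subgradients have the same tangential part. The three together therefore imply that $\dim\para\partial f$ is constant on $\cM$ near $A$. For $f=r$ and $A\ne0$, this dimension is $d(A)-1$. Partial smoothness also implies the identification property \cite[Theorem~5.3]{HarL04}:
\begin{equation}\label{eq:ident}
 A_j\to A,\quad Y_j\in\partial f(A_j),\quad Y_j\to Y\in\ri\partial f(A)
 \quad\Longrightarrow\quad A_j\in\cM\text{ for all large }j .
\end{equation}

We consider two families of sets of nonzero matrices:
\begin{itemize}
\item for $1\le k\le n$, the set $\cP_k$ of those $A$ for which $h_A$ has exactly $k$ global maximizers, with $\lmax$ simple and $h_A''<0$ at each;
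\item for $1\le m\le n/2$, the set $\cD_m$ of those $A$ for which $\dim E(\theta)=m$ for all $\theta$ and $\cS=\C^n$.
\end{itemize}
By \eqref{eq:dim}, we have $d=k$ on $\cP_k$ and $d=m(2n+m)$ on $\cD_m$.

\begin{lemma}\label{lem:dense}
Let $A\ne0$ and $Y\in\partial r(A)$, and let the matrix $T\in\cT$ with $T_{12}=Y$ have rank $\ell$. Then there are $A_j\to A$ and $Y_j\to Y$ with $Y_j\in\partial r(A_j)$, such that $A_j\in\cP_\ell$ if $\ell\le n$ and $A_j\in\cD_{\ell-n}$ if $\ell>n$.
\end{lemma}
\begin{proof}
Assume that $r(A)=1$ and decompose $T$ as in Lemma~\ref{lem:subdiff}(i). By arbitrarily small changes, make the $\theta_i$ distinct and any $\min(\ell,n)$ of the $v_i$ linearly independent. Apply Lemma~\ref{lem:perturb} to the spans of the resulting lifted vectors. After absorbing $S_j$ into the $v_i$, the vectors $\xi(\theta_i,v_i)$ form a basis of the space $\cL$ of $A_j$, which is also the kernel of its certificate. Moreover,
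\[
 Y_j=\sum_i\e^{-\ii\theta_i}v_iv_i^*\Big/\sum_i\|v_i\|^2
\]
lies in $\partial r(A_j)$ and tends to $Y$. Applying $\Delta_\theta$ to this basis shows that, for $A_j$,
\[
 \dim E(\theta)=\ell-\dim\spn\{v_i:\theta_i\ne\theta\}.
\]
If $\ell>n$, this is always $\ell-n$ and the $v_i$ span $\C^n$. If $\ell\le n$, it is one at the $\theta_i$ and zero elsewhere, and the second derivatives are negative by Lemma~\ref{lem:second}.
\end{proof}

\begin{theorem}\label{thm:ps}
The sets $\cP_k$ and $\cD_m$ are nonempty real analytic submanifolds of $\C^{n\times n}$, of codimension $k-1$ and $m(2n+m)-1$, respectively. The numerical radius is partly smooth relative to each of them at each of its points. Conversely, if $r$ is partly smooth at $A\ne0$ relative to any manifold, then $A$ belongs to some $\cP_k$ or some $\cD_m$.
\end{theorem}
\begin{proof}
\emph{The sets $\cP_k$.} A diagonal matrix with $k$ distinct unimodular entries and all other entries zero is in $\cP_k$. Near any $A\in\cP_k$, the implicit function theorem expresses $r$ as the maximum of $k$ analytic functions, namely the local maximum values near the $k$ maximizers. Their gradients are linearly independent because $d(A)=k$. Locally, $\cP_k$ is the set on which these functions agree, and the claims follow.

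\emph{The sets $\cD_m$.} Let $J$ be a nilpotent Jordan block of order at least two. Then $H_J(\theta)=U_\theta^*H_J(0)U_\theta$ with $U_\theta=\diag(1,\e^{\ii\theta},\e^{2\ii\theta},\ldots)$. The largest eigenvalue of $H_J(0)$ is simple, with a positive eigenvector $v$, and the vectors $U_\theta^*v$ span the whole space. Hence a direct sum of $m$ blocks $J/r(J)$, of total order $n$, belongs to $\cD_m$.

Now let $A\in\cD_m$ with $r(A)=1$, and let $M$ be a certificate. On $\ker M$, the map $\Delta_\theta$ has nullity $m$, so $\dim\ker M\le n+m=\dim\cL$. Thus $\ker M=\cL$, and $\Delta_\theta$ maps it onto $\C^n$ for every $\theta$. The certificate is unique: a difference $\diag(X,-X)$ of two certificates annihilates $\cL$, so $X$ annihilates $\cS=\C^n$.

Let $\cN$ be the set of positive semidefinite $2n\times2n$ matrices of nullity $n+m$ whose diagonal blocks sum to $2I$. Without the last condition, these matrices form an analytic manifold of dimension $4n^2-(n+m)^2$. The sum of the diagonal blocks is a submersion on it along $\cN$, as congruence by $\diag(S,S)$ shows. So $\cN$ is an analytic manifold of dimension $2n^2-m(2n+m)$.

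For $M'\in\cN$ near $M$, every $\Delta_\theta$ still maps $\ker M'$ onto $\C^n$, by compactness of the circle. Thus $A'=-M'_{12}$ has $r(A')=1$, and its spaces $E(\theta)$ have dimension $m$, depend continuously on $(M',\theta)$, and span $\C^n$. It follows that $A'\in\cD_m$ and, by \eqref{eq:subdiff}, that $\partial r(A')$ depends continuously on $M'$.

The map $M'\mapsto A'$ is an immersion at $M$. Indeed, a tangent vector to $\cN$ with zero off-diagonal blocks equals $\diag(X,-X)$, and its form vanishes on $\ker M=\cL$. So $X$ lies in the space $\cZ$ from the proof of Lemma~\ref{lem:subdiff}, which is zero because $g\equiv0$. Furthermore, certificates are bounded and $M$ is unique, so every $A'\in\cD_m$ near $A$ with $r(A')=1$ has its certificate in $\cN$ near $M$. Therefore $\cD_m\cap\{r=1\}$ is an analytic manifold of codimension $m(2n+m)$.

Any $Y\in\partial r(A)$ is normal to this manifold and satisfies $\langle Y,A\rangle=1$, so the direction $A$ is not tangent to it. Taking positive multiples shows that $\cD_m$ is an analytic manifold of codimension $m(2n+m)-1$, on which $r$ is analytic and $\partial r$ is continuous. Its normal space contains $\para\partial r(A)$ and has the same dimension $d(A)-1$, so the two are equal.

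\emph{The converse.} Let $r$ be partly smooth at $A$ relative to $\cM$, with $r(A)=1$. Choose $T\in\cT$ positive definite on $\cL$ with $\tr T_{11}=1$. It has rank $k=k(A)$, and $Y=T_{12}\in\ri\partial r(A)$ by Lemma~\ref{lem:subdiff}(ii). By \eqref{eq:ident}, the matrices $A_j$ of Lemma~\ref{lem:dense} eventually lie in $\cM$, so $d(A_j)=d(A)$.

If $k>n$, this equality reads $k^2-n^2=k^2-s^2+\sum g(\theta)^2$. It forces $s=n$ and $g\equiv0$, so $A\in\cD_{k-n}$.

If $k\le n$, it reads $k=m(k+s)+\sum g(\theta)^2$. This forces $m=0$, and then $\sum g(\theta)=k$ gives $g\le1$. So there are exactly $k$ global maximizers, and $\lmax$ is simple at each. Suppose that $h_A''(\theta_0)=0$ at one of them. By Lemma~\ref{lem:second}, $\cK=\cL+\C\eta$ is a subspace of $\ker M$ of dimension $k+1$. It is the limit of
\[
 \cK_j=\cL+\C\,\xi\big(\theta_0+\tfrac1j,\,v(\theta_0+\tfrac1j)\big).
\]
Lemma~\ref{lem:perturb} gives a new sequence $A_j\to A$ with $k(A_j)=k+1$, so $d(A_j)>d(A)$. But $S_jYS_j^*/\tr(S_jT_{11}S_j^*)$ belongs to $\partial r(A_j)$ and tends to $Y$. By \eqref{eq:ident}, $A_j\in\cM$ for large $j$, a contradiction. Hence $A\in\cP_k$.
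\end{proof}

Thus a multiple largest eigenvalue at an isolated global maximizer, although it leaves $h_A$ twice continuously differentiable, always prevents $r$ from being partly smooth.

The strongly certified matrices of \cite{LewO20} are the nonzero disk matrices for which $\lmax$ is always simple and has an eigenvector $Q(1,\e^{\ii\theta},\ldots,\e^{(n-1)\ii\theta})^{\mathsf T}$ with $Q$ invertible. They form exactly the set $\cD_1$. One inclusion is clear. For the other, scale $A\in\cD_1$ so that $r(A)=1$ and factor its certificate as $[R_1\ R_2]^*[R_1\ R_2]$, where $R_1$ and $R_2$ have $n-1$ rows. The signed maximal minors of $R_1+\e^{\ii\theta}R_2$ form a polynomial vector of degree less than $n$ that spans $E(\theta)$. Its coefficient matrix is invertible because $\cS=\C^n$.

We can now settle the conjecture of Han and Lewis under either reading of it. The ``if'' part of (ii) below is the theorem of Lewis and Overton.

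\begin{corollary}
\begin{enumerate}
\item[\rm(i)] If $n\le3$, every nonzero disk matrix at which $r$ is partly smooth is strongly certified. If $n\ge4$, then $r$ is partly smooth relative to a manifold of nonzero disk matrices, none of which is strongly certified.
\item[\rm(ii)] For every $n$, the function $r$ is partly smooth at a nonzero disk matrix $A$ relative to the set of all disk matrices if and only if $A$ is strongly certified.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:ps}, using $\cD_2$ when $n\ge4$. For (ii), all disk matrices near a point of $\cD_1$ are in $\cD_1$, because simplicity and spanning persist under perturbation. It remains to exclude $A\in\cD_m$ with $m\ge2$, where we may assume that $r(A)=1$. Apply Lemma~\ref{lem:perturb} with $\cK_j=\cK$ spanned by $n+1$ independent lifted vectors in $\cL$. Then $k(A_j)=n+1$, so $A_j$ is a disk matrix outside $\cD_m$. If $\partial r$ were continuous at $A$ along the disk matrices, there would be $Y_j\in\partial r(A_j)$ converging to a point of $\ri\partial r(A)$. This contradicts \eqref{eq:ident} for $\cM=\cD_m$.
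\end{proof}

The same reasoning applies to rational families, such as those that measure passivity of a linear system. We give the changes to the proof in Appendix~\ref{apdx:rational}.

\begin{theorem}\label{thm:rational}
Fix a controllable pair $(F,B)$, where $F\in\C^{N\times N}$ has spectral radius less than one and $B\in\C^{N\times n}$ has full column rank. Let $R(\theta)=(\e^{\ii\theta}I-F)^{-1}B$. For $C\in\C^{n\times N}$ and Hermitian $D\in\C^{n\times n}$, define
\[
 H(\theta)=D+CR(\theta)+R(\theta)^*C^*,\qquad f(C,D)=\max_\theta\lmax(H(\theta)).
\]
Then $f$ is partly smooth at $(C,D)$ relative to some manifold if and only if either
\begin{enumerate}
\item[\rm(i)] $\lmax\circ H$ has finitely many global maximizers, and at each of them $\lmax$ is simple with negative second derivative; or
\item[\rm(ii)] $\lmax\circ H$ is constant with constant multiplicity, and the images of its eigenspaces under the respective $R(\theta)$ together span $\C^N$.
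\end{enumerate}
\end{theorem}

\section{Multiplicity at optimal matrices and applications}

Let $\F$ be $\R$ or $\C$. A \emph{standard Gaussian} matrix over $\F$ has independent real normal, or circular complex normal, entries of mean zero and variance one. If $A$ is real and $Y\in\partial r(A)$, then the entrywise real part of $Y$ is also in $\partial r(A)$, because $r$ is invariant under conjugation. The optimality conditions below therefore take the same form over both fields.

\subsection{Linear constraints and the proximal mapping}

Given $G_1,\ldots,G_p\in\F^{n\times n}$ and a nonzero $b\in\R^p$, consider
\begin{equation}\label{eq:problem}
 \min\{r(A):\ A\in\F^{n\times n},\ \langle G_i,A\rangle=b_i\text{ for }i=1,\ldots,p\}.
\end{equation}
Generic semialgebraic problems are known to have active manifolds \cite{DruIL16}, but that theory does not say what the manifolds are. Here Lemma~\ref{lem:dense} identifies them directly.

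\begin{corollary}\label{cor:generic}
Let $\F=\C$, $1\le p\le2n^2$ and $b\ne0$. For almost all $G_1,\ldots,G_p$, problem \eqref{eq:problem} has a unique solution. It lies in some $\cP_k$, or in some $\cD_m$ with $m(2n+m)\le2n^2-p+1$.
\end{corollary}
\begin{proof}
First let $b$ vary as well, with the $G_i$ linearly independent. The optimal value $w(G,b)$ is semialgebraic, hence differentiable almost everywhere. If $A$ is a solution, replacing $(G_i,b_i)$ by $(G_i+X,b_i+\langle X,A\rangle)$ cannot increase $w$. At a point of differentiability this gives $\nabla_{G_i}w=-(\partial w/\partial b_i)A$. Some $\partial w/\partial b_i$ is nonzero, since $w$ is positive and homogeneous in $b$. So $A$ is unique.

Any solution $A$ has a nonzero subgradient $Y=\sum u_iG_i$, say with $u_1\ne0$. Take $(A_j,Y_j)$ from Lemma~\ref{lem:dense}, replace $G_1$ by $G_1+(Y_j-Y)/u_1$, and adjust $b$ to make $A_j$ feasible. Then $A_j$ is optimal. The data having a solution in some $\cP_k$ or $\cD_m$ thus form a dense semialgebraic set, which has full measure. Invertible linear combinations of the constraints transfer both conclusions from almost every $b$ to every $b\ne0$.

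Finally, for fixed $b$, the pairs $(G,A)$ with $A\in\cD_m$ feasible form a manifold of dimension $2n^2p-p+\dim\cD_m$. Its projection to $G$ has measure zero unless $p\le\dim\cD_m$.
\end{proof}

The next theorem says which alternative prevails when $n$ is large and most of the variables are free. It also covers the proximal mapping studied in \cite{LewO20,HanL20}, for parameters near the value at which its output becomes zero. That value is the dual norm $r^*$ of the input.

\begin{theorem}\label{thm:random}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le p\le cn^2$, and let $G_1,\ldots,G_p$ be independent standard Gaussian matrices in $\F^{n\times n}$. With probability at least $1-\e^{-cn^2}$, each of the following matrices $A$ is a nonzero disk matrix, and $\lmax(H_A(\theta))$ has multiplicity greater than $cn$ for every $\theta$:
\begin{enumerate}
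\item[\rm(i)] every solution of \eqref{eq:problem}, for every $b\ne0$;
\item[\rm(ii)] the minimizer of $\tau r(A)+\tfrac12\|A-G_1\|_F^2$, for every $\tau$ with $(1-c)r^*(G_1)\le\tau<r^*(G_1)$.
\end{enumerate}
\end{theorem}

The order of the multiplicity is optimal, since $m\le n/2$. For largest eigenvalues of affine matrix functions, Pataki \cite{Pat98} obtained high multiplicity at optima by counting dimensions. Our argument compares determinants instead. Suppose that $A$ is not a disk matrix and has an invertible subgradient $Y$. By Lemmas~\ref{lem:count} and~\ref{lem:subdiff}, $Y=V\diag(\e^{-\ii\theta_i})V^*$ with $V$ square. Then $H_Y(\theta)=V\diag(\cos(\theta-\theta_i))V^*$, and so
\begin{equation}\label{eq:det}
 \frac1{2\pi n}\int_0^{2\pi}\log\frac{|\det H_Y(\theta)|}{|\det Y|}\,d\theta=-\log2 .
\end{equation}
For Gaussian $Y$, the matrices $Y$ and $\sqrt2H_Y(\theta)$ have the same limiting singular value distribution, which suggests the value $-\tfrac12\log2$ instead. The proof uses a regularized form of \eqref{eq:det} that survives perturbations of small rank or small Frobenius norm. We give it in Appendix~\ref{apdx:random}.

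\subsection{Static output feedback}

Lewis and Overton \cite[Section~2]{LewO20} minimized $r(A+BKC)$ over $K$ for real Gaussian data with $n=5$. With four inputs and four outputs, about $90\%$ of the optimal matrices were disk matrices. The subgradients in this problem are not Gaussian, but Lemma~\ref{lem:count} gives a different obstruction to isolated maximizers.

\begin{theorem}\label{thm:feedback}
Let $A\in\F^{n\times n}$, $B\in\F^{n\times n_1}$ and $C\in\F^{n_2\times n}$, and let $\gamma$ be the minimum of $r(A+BKC)$ over $K\in\F^{n_1\times n_2}$.
\begin{enumerate}
\item[\rm(i)] Suppose that $\ker B^*\cap\ker C=\{0\}$ and that $\ker B^*+\ker C$ is nonzero, with orthonormal basis given by the columns of $U$. If $\gamma>r(U^*AU)$, then every optimal $A+BKC$ is a nonzero disk matrix.
\item[\rm(ii)] Let $A,B,C$ be independent standard Gaussian matrices, with $0.9n\le n_1,n_2\le n$ and $n_1+n_2<2n$. Then the hypotheses of {\rm(i)} hold with probability tending to one as $n\to\infty$.
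\end{enumerate}
\end{theorem}
\begin{proof}
An optimal $\hat A=A+BKC$ has a subgradient $Y$ with $B^*YC^*=0$. Suppose that $\hat A$ is not a disk matrix. By Lemma~\ref{lem:subdiff}, $Y=V\Lambda V^*$ with $\Lambda$ diagonal and unitary and $\|V\|_F=1$. The $\ell$ columns of $V$ are independent, because their lifts are independent and the sum of the $E(\theta)$ is direct. From $(B^*V)\Lambda(CV)^*=0$ we get
\[
 \rank(B^*V)+\rank(CV)\le\ell .
\]
The kernels of $B^*V$ and $CV$ intersect trivially, so they span $\C^\ell$. Hence the columns of $V$ lie in the range of $U$, and
\[
 \gamma=\langle Y,\hat A\rangle=\langle Y,A\rangle\le r(U^*AU).
\]
This proves (i).

For (ii), let $a=n-\min(n_1,n_2)\ge1$. By passing to subsequences, we may assume that $a/n\to\kappa\in[0,0.1]$. Condition on $B$ and $C$. Almost surely the two kernels intersect trivially and the larger has dimension $a$. We choose their bases, and $U$, over $\F$. Feedback changes neither $A$ on $\ker C$ nor $A^*$ on $\ker B^*$. So $2\gamma$ is at least the norm of an $n\times a$ standard Gaussian matrix, which is $(1+\sqrt\kappa+o(1))\sqrt n$ in probability \cite[Chapter~5]{BaiS10}.

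On the other hand, $U^*AU$ is standard Gaussian of order at most $2a$. For a standard Gaussian $G$ of order $N\to\infty$, each $H_G(\theta)$ is a Wigner matrix with off-diagonal variance $\tfrac12$, so $h_G(\theta)/\sqrt{2N}\to1$ in probability \cite[Chapter~5]{BaiS10}. Also, $r(G)\cos(\pi/j)$ is at most the maximum of $h_G$ over $j\ge3$ equally spaced angles. Hence $r(G)/\sqrt{2N}\to1$. Since passing to a principal submatrix does not increase $r$, we obtain $r(U^*AU)\le(2\sqrt\kappa+o(1))\sqrt n$ in probability. Finally, $2\sqrt\kappa<\tfrac12(1+\sqrt\kappa)$ because $\kappa<\tfrac19$.
\end{proof}

In the excluded case $n_1=n_2=n$, the optimal matrix is almost surely zero, whose field of values is a disk of radius zero. Having more than $n$ inputs or outputs is almost surely equivalent to having $n$.

\section{Concluding remarks}

The eigenspaces and second derivatives of $\lmax\circ H_A$ at its global maximizers determine exactly when the numerical radius is partly smooth at a nonzero complex matrix. A multiple largest eigenvalue at such a maximizer is compatible with partial smoothness only if it persists, with the same value and multiplicity, at every angle. In the Gaussian problems of Theorem~\ref{thm:random}, multiplicity of order $n$ at every angle is overwhelmingly likely.

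The constant $c$ given by our proof is very small. We have not determined how many constraints can be imposed before disk matrices cease to be typical, nor whether $m/n$ has a limit. Theorem~\ref{thm:rational} also does not cover the $\mathcal H_\infty$ norm, for which the Hermitian family has additional structure.

\appendix

\section{Proof of Theorem~\ref{thm:rational}}
\label{apdx:rational}

Let $\cG=\{(x,Fx+Bv):x\in\C^N,\ v\in\C^n\}\subseteq\C^{2N}$. It has dimension $N+n$, and $v$ is a linear function of $(x,y)\in\cG$. For Hermitian $Z$, consider the Hermitian form
\[
 M(x,y)=x^*Zx-y^*Zy-v^*Dv-2\Re(v^*Cx)\qquad\text{on }\cG .
\]
The Kalman--Yakubovich--Popov lemma for controllable pairs \cite{Ran96,IwaH05} states that $f(C,D)\le0$ if and only if this form is nonnegative for some $Z$. Such forms now serve as certificates. Since $Z\mapsto Z-F^*ZF$ is invertible, $(Z,C,D)\mapsto M$ is a linear bijection onto the Hermitian forms on $\cG$.

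Shift $D$ so that $f(C,D)=0$, and put $E(\theta)=R(\theta)\ker H(\theta)\subseteq\C^N$. Note that $R(\theta)$ is injective. A lifted vector $\xi(\theta,x)$ is in $\cG$ exactly when $x=R(\theta)v$, and the form then has value $-v^*H(\theta)v$. So \eqref{eq:kernel} holds. Lemma~\ref{lem:count}, Lemma~\ref{lem:subdiff}(i) and the computation of $\dim\cT$ use nothing else, and they hold with $N$ in place of $n$. The other steps change as follows.

\emph{Subgradients.} The set $\partial f(C,D)$ is the convex hull of the functionals $(C',D')\mapsto v^*H'(\theta)v$, where $H'$ is the family with data $(C',D')$ and $v\in\ker H(\theta)$ is a unit vector. A matrix $T\in\cT$ acts on forms by the trace pairing. It annihilates the terms containing $Z$, because $T_{11}=T_{22}$. By the bijection above, it is therefore determined by its action on the forms $v^*D'v+2\Re(v^*C'x)$. This action replaces $T_{12}$ in Lemma~\ref{lem:subdiff}(ii), and it is normalized to have value one at $(C',D')=(0,I)$. Thus \eqref{eq:dim} holds and $\dim\para\partial f=d-1$.

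\emph{Perturbations.} Lemma~\ref{lem:second} holds with $\eta$ the derivative of $\xi(\theta,R(\theta)v(\theta))$, the second derivative now being $-2M(\eta)$. Lemma~\ref{lem:perturb} holds for subspaces of $\cG$ with $S_j=I$, because every nonnegative form on $\cG$ is a certificate. In Lemma~\ref{lem:dense}, we perturb $(\theta_i,v_i)$ so that any $\min(\ell,N)$ of the vectors $R(\theta_i)v_i$ are independent. This is possible because each Gram determinant is real analytic and, by controllability, not identically zero. The resulting families satisfy (i) if $\ell\le N$, and satisfy (ii) with multiplicity $\ell-N$ otherwise. The proof of the converse in Theorem~\ref{thm:ps} now shows that (i) or (ii) is necessary.

\emph{Sufficiency.} In case (i), the proof for $\cP_k$ applies. In case (ii), with multiplicity $m$, a certificate has kernel $\cL$ of dimension $N+m$. Let $\cN$ be the manifold of nonnegative forms on $\cG$ with this nullity. It has dimension $(N+n)^2-(N+m)^2$, while the space of pairs $(C,D)$ has dimension $(N+n)^2-N^2$. As before, $\cZ=\{0\}$ makes the map from $\cN$ to $(C,D)$ an immersion. Its local image has codimension $m(2N+m)=d$, and on it $f=0$ and the eigenspaces vary continuously. Adding multiples of $(0,I)$ gives a manifold of codimension $d-1$ on which $f$ is analytic and $\partial f$ is continuous. Hence $f$ is partly smooth relative to it. \qed

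\section{Proof of Theorem~\ref{thm:random}}
\label{apdx:random}

Let $\sigma_1\ge\cdots\ge\sigma_n$ denote singular values. For $0<\eps<\tfrac17$ and $t\ge0$, define
\[
 \psi_+(t)=\log(t+2\eps),\qquad \psi_-(t)=\log\max\{\min(t,2)-3\eps,\ \eps^5\}.
\]
The regularized versions of the two sides of \eqref{eq:det} are
\begin{align*}
 \Psi(Y)&=\frac1{2\pi n}\int_0^{2\pi}\sum_{i=1}^n\psi_-\big(\sigma_i(H_Y(\theta))\big)\,d\theta-\frac1n\sum_{i=1}^n\psi_+(\sigma_i(Y)),\\
 \alpha(\eps)&=\frac1{2\pi}\int_0^{2\pi}\log\max\{|\cos\theta|,\eps^2\}\,d\theta+56\,\eps\log(1/\eps).
\end{align*}

\begin{lemma}\label{lem:det}
Let $A\ne0$ satisfy $m(A)\le\eps n$. If $Y$ is a positive multiple of an element of $\partial r(A)$ and $\|Y\|_F^2\le2n$, then $\Psi(Y)\le\alpha(\eps)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:count} and~\ref{lem:subdiff}, there are $\ell\le s+m\le n+\eps n$ vectors $v_i\in E(\theta_i)$ with
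\[
 Y=\sum_{i=1}^\ell\e^{-\ii\theta_i}v_iv_i^*,\qquad H_Y(\theta)=\sum_{i=1}^\ell\cos(\theta-\theta_i)v_iv_i^* .
\]
Since $\|A\|_F\le2\sqrt n\,r(A)$, we have $\sum\|v_i\|^2=\langle Y,A\rangle/r(A)\le3n$. Let $V=[v_1,\ldots,v_n]$, padded with zero columns and arbitrary angles if $\ell<n$. Let $\Lambda=\diag(\e^{-\ii\theta_i})$ and $\Gamma(\theta)=\diag(\cos(\theta-\theta_i))$, both of order $n$. Then $Y-V\Lambda V^*$ and $H_Y(\theta)-V\Gamma(\theta)V^*$ have rank at most $\eps n$.

Obtain $V_1$ from $V$ by lowering every singular value above $\eps^{-1/2}$ to that value. Then $\rank(V-V_1)\le3\eps n$. Obtain $V_2$ from $V_1$ by raising every singular value below $\eps^{3/2}$ to that value. For any $X$ with $\|X\|\le1$,
\[
 \rank(VXV^*-V_1XV_1^*)\le6\eps n,\qquad\|V_1XV_1^*-V_2XV_2^*\|\le2\eps .
\]
Finally, obtain $\tilde\Gamma(\theta)$ from $\Gamma(\theta)$ by changing each diagonal entry by at most $\eps^2$, so that its modulus becomes $\max\{|\cos(\theta-\theta_i)|,\eps^2\}$. Put
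\[
 \tilde Y=V_2\Lambda V_2^*,\qquad\tilde H(\theta)=V_2\tilde\Gamma(\theta)V_2^*,\qquad q=\lfloor7\eps n\rfloor .
\]
Then $\sigma_1(\tilde Y)\le1/\eps$ and $\sigma_n(\tilde H(\theta))\ge\eps^5$. Up to terms of rank at most $q$, the differences $Y-\tilde Y$ and $H_Y(\theta)-\tilde H(\theta)$ have norm at most $2\eps$ and $3\eps$, respectively. By Weyl's inequalities, for $i\le n-q$,
\[
 \sigma_{i+q}(\tilde Y)\le\sigma_i(Y)+2\eps,\qquad
 \sigma_i(\tilde H(\theta))\ge\sigma_{i+q}(H_Y(\theta))-3\eps .
\]
Using also $\psi_+\ge\log\eps$ and $\psi_-\le\log(1/\eps)$, we obtain
\begin{align*}
 \log|\det\tilde Y|&\le\sum_{i=1}^n\psi_+(\sigma_i(Y))+2q\log(1/\eps),\\
 \log|\det\tilde H(\theta)|&\ge\sum_{i=1}^n\psi_-\big(\sigma_i(H_Y(\theta))\big)-6q\log(1/\eps).
\end{align*}
The factor $|\det V_2|^2$ cancels from the ratio of these determinants, so
\[
 \log|\det\tilde H(\theta)|-\log|\det\tilde Y|=\sum_{i=1}^n\log\max\{|\cos(\theta-\theta_i)|,\eps^2\}.
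\]
Combining the last three formulas, averaging over $\theta$ and dividing by $n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $G$ be standard Gaussian, and write $\Phi(G)=\Psi(G/\sqrt n)$. By the quarter-circle law, the expected singular value distribution of $G/\sqrt n$ converges to the measure $\nu$ with density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$. By the semicircle law, so does that of $\sqrt{2/n}\,H_G(\theta)$, for each $\theta$ and over either field \cite[Chapters~2 and~3]{BaiS10}. The function $\psi_-$ is bounded and continuous, $\psi_+$ is Lipschitz, and the second moments are bounded. Hence
\[
 \mathbb E\,\Phi(G)\to\beta(\eps)=\int\big(\psi_-(t/\sqrt2)-\psi_+(t)\big)\,d\nu(t)\qquad\text{as }n\to\infty .
\]
As $\eps\to0$, the range $t\le9\eps$ contributes $O(\eps\log(1/\eps))$ to this integral. On the remaining range the integrand is uniformly bounded and tends to $-\tfrac12\log2$. Thus $\beta(\eps)\to-\tfrac12\log2$, whereas $\alpha(\eps)\to-\log2$. Since $\tfrac12\log2>0.3$, we can fix $\eps$ so that, with $\alpha=\alpha(\eps)$, we have $\mathbb E\,\Phi(G)\ge\alpha+0.3$ for all large $n$.

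The vector of singular values is $1$-Lipschitz in the Frobenius norm, and so is $Y\mapsto H_Y(\theta)$. Therefore $\Phi$ is $(L/n)$-Lipschitz, where $L=\eps^{-5}+\eps^{-1}$. We use two standard Gaussian estimates \cite{DavS01}, each with failure probability at most $\e^{-t^2/2}$. A $1$-Lipschitz function of a real standard Gaussian vector is at least its mean minus $t$, and an $N\times p$ real standard Gaussian matrix has norm at most $\sqrt N+\sqrt p+t$. The first gives
\[
 \Pr\{\Phi(G)<\alpha+0.2\}\le\e^{-n^2/(200L^2)} .
\]
For $u\in\R^p$, let $G(u)=\sum u_iG_i$, which is standard Gaussian when $\|u\|=1$. If $p\le n^2/25$, the second estimate, with $t=n/5$, shows that over either field
\begin{equation}\label{eq:norm}
 \|G(u)\|_F\le1.4\,n\|u\|\qquad\text{for all }u,
\end{equation}
except with probability at most $\e^{-n^2/50}$.

Take a $1/(20L)$-net of the unit sphere in $\R^p$ with at most $(60L)^p$ points. Except with probability at most
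\[
 \e^{-n^2/50}+(60L)^p\,\e^{-n^2/(200L^2)},
\]
inequality \eqref{eq:norm} holds and $\Phi(G(u))\ge\alpha+0.2$ on the net. Choose $c\le\min\{\eps,1/(20L)\}$ small enough that this probability is at most $\e^{-cn^2}$ whenever $p\le cn^2$ and $n$ is large. Outside the exceptional event, the Lipschitz bound gives
\begin{equation}\label{eq:uniform}
 \Phi(G(u))\ge\alpha+0.13\qquad\text{for every unit vector }u .
\end{equation}

For (i), a solution $A$ is nonzero and has a nonzero subgradient in the real span of the $G_i$. So $Y=G(u)/\sqrt n$ is a positive multiple of a subgradient for some unit vector $u$. By \eqref{eq:norm} and \eqref{eq:uniform}, $\|Y\|_F^2\le2n$ and $\Psi(Y)>\alpha$. Lemma~\ref{lem:det} then gives $m(A)>\eps n\ge cn$.

For (ii), the matrix $G_1-A\in\tau\,\partial r(A)$ is the projection of $G_1$ onto the ball $\{r^*\le\tau\}$. This ball contains $0$ and $(1-c)G_1$, but not $G_1$. Hence $A\ne0$, $\|A\|_F\le c\|G_1\|_F$ and $\|G_1-A\|_F\le\|G_1\|_F\le1.4n$. It follows that
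\[
 \Phi(G_1-A)\ge\alpha+0.13-1.4Lc>\alpha .
\]
Applying Lemma~\ref{lem:det} to $Y=(G_1-A)/\sqrt n$ again gives $m(A)>cn$.
\end{proof}

\end{document}
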